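# Differentially Private Sampling from Structured Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raskhodnikova, Sivakumar, Smith, and Swanberg showed that privately generating one observation from a product distribution on $\{0,1\}^d$ with biases in $[\frac13,\frac23]$ takes about $\sqrt d/\varepsilon$ observations. We determine how far this number drops when more is known about the biases. We prove lower bounds, and give samplers that match them up to logarithmic factors, for biases that are Lipschitz, monotone, of bounded variation, or $\sqrt d$-sparse. At constant privacy and accuracy, all four classes take $\tilde\Theta(\sqrt d)$ observations to learn. Private sampling takes $\tilde\Theta(d^{1/4})$, $\tilde\Theta(d^{2/7})$, $\tilde\Theta(d^{1/3})$, and $\tilde\Theta(d^{1/2})$ observations, respectively.

These bounds come from a characterization that covers every class of product distributions with bounded biases. On such data, any algorithm that uses $n$ observations and reveals $\kappa\ge1$ nats about them can be simulated privately with $\tilde O(n+\sqrt{n\kappa}/\varepsilon)$ observations. This is a nearly tight converse to the known bound on the information revealed by a private algorithm.

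## 1 Introduction

A differentially private algorithm can sometimes imitate a distribution from far less data than is needed to describe it. Raskhodnikova, Sivakumar, Smith, and Swanberg [RSSS21] found this phenomenon while studying the following task. A *sampler* $\mathcal A$ receives a dataset $X\sim P^{n}$ and returns one element of the universe. Let $Q_{\mathcal A,P}$ be the distribution of its output, over the randomness of both the data and the algorithm.

**Definition 1.1 (Accuracy of sampling [AGSV20, RSSS21]).** A sampler is *$\alpha$-accurate* on a class $\mathcal C$ if $d_{TV}(Q_{\mathcal A,P},P)\le\alpha$ for all $P\in\mathcal C$.

**Definition 1.2 (Differential privacy [DMNS06, DKMMN06]).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one record.

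Let $P_p$ be the product distribution on $\{0,1\}^d$ with bias vector $p$, and let $\mathcal B_d=\{P_p:p\in[\frac13,\frac23]^d\}$. Learning $\mathcal B_d$ takes $\Theta(d)$ observations, while private sampling takes $\tilde\Theta(\sqrt d/\varepsilon)$ [RSSS21].

For a learner, the standard way to reduce the dependence on $d$ is to assume that $p$ has structure. One might expect a sampler to combine the two savings and pay the square root of the reduced learning complexity. We show that it often cannot, and we identify what it must pay.

### 1.1 Our Results

We study four subclasses of $\mathcal B_d$.

- *Lipschitz:* $|p_{j+1}-p_j|\le 1/d$ for all $j$.
- *Monotone:* $p_1\le\dots\le p_d$.
- *Bounded variation:* $\sum_j|p_{j+1}-p_j|\le1$.
- *$k$-sparse:* at most $k$ biases differ from $\frac12$, where $1\le k\le d$.

Table 1 summarizes the bounds. Tildes hide factors polylogarithmic in $d$, $1/\delta$, and the other parameters.

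**Table 1.** Sample complexity for small constant $\alpha$ and $d^{-1/4}\le\varepsilon\le1$. Lower bounds for sampling assume $\delta\le\frac1{100n}$. The learning bounds are standard (Appendix B).

| | Lipschitz | Monotone | Bounded variation | $\sqrt d$-sparse |
|---|---|---|---|---|
| Nonprivate learning | $\tilde\Theta(\sqrt d)$ | $\tilde\Theta(\sqrt d)$ | $\tilde\Theta(\sqrt d)$ | $\tilde\Theta(\sqrt d)$ |
| DP sampling [RSSS21, AAB+26] | $\tilde O(\sqrt d/\varepsilon)$ | $\tilde O(\sqrt d/\varepsilon)$ | $\tilde O(\sqrt d/\varepsilon)$ | $\tilde O(\sqrt d/\varepsilon)$ |
| **DP sampling (this work)** | $\tilde\Theta(d^{1/4}/\varepsilon)$ | $\tilde\Theta(d^{2/7}/\varepsilon^{6/7})$ | $\tilde\Theta(d^{1/3}/\varepsilon^{2/3})$ | $\tilde\Theta(d^{1/2})$ |

**Theorem 1.3.** *Fix $\alpha\in(0,\frac14]$. For all $\varepsilon\in[d^{-1/4},1]$ and $\delta\in(0,\frac12]$, the Lipschitz, monotone, and bounded-variation classes have $\alpha$-accurate $(\varepsilon,\delta)$-DP samplers for datasets of size*
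$$\tilde O(d^{1/4}/\varepsilon),\qquad \tilde O(d^{2/7}/\varepsilon^{6/7}),\qquad \tilde O(d^{1/3}/\varepsilon^{2/3}),$$
*respectively. For the $k$-sparse class and all $\varepsilon\in(0,1]$, size $\tilde O(\min\{k+\sqrt k/\varepsilon,\ \sqrt d/\varepsilon\})$ suffices.*

**Theorem 1.4.** *Consider an $(\varepsilon,\frac1{100n})$-DP sampler for datasets of size $n$, where $\varepsilon\in[d^{-1/4},1]$. If it is $\frac14$-accurate on the Lipschitz, monotone, or bounded-variation class, then, respectively,*
$$n=\Omega(d^{1/4}/\varepsilon),\qquad n=\Omega(d^{2/7}/\varepsilon^{6/7}),\qquad n=\Omega(d^{1/3}/\varepsilon^{2/3}).$$
*For the $k$-sparse class and all $\varepsilon\in(0,1]$, the bound is $n=\Omega(\min\{k,\sqrt d/\varepsilon\})$.*

The remaining term for the sparse class, $\sqrt k/\varepsilon$, is necessary for small $\alpha$ by the lower bound of [RSSS21] applied to $k$ coordinates. At higher accuracy, a single biased coordinate is already as hard as all of $\mathcal B_d$.

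**Theorem 1.5.** *Let $\varepsilon\in[d^{-1/4},1]$ and $\delta\le\alpha/n$. Every $(\varepsilon,\delta)$-DP sampler that is $\alpha$-accurate on the $1$-sparse class needs $n=\Omega(\min\{1/\alpha^2,\sqrt d/\varepsilon\})$.*

To treat arbitrary subclasses, we measure how much an algorithm reveals about its dataset when $P$ is known. The following is approximate max-information [DFH+15], with a free choice of reference distribution. All output sets in this paper are finite.

**Definition 1.6 (Leakage).** An algorithm $\mathcal A$ has *leakage $(\kappa,\beta)$ on $P$* if there is a distribution $R$ such that, for independent $X\sim P^n$ and $Y'\sim R$ and all events $E$,
$$\Pr[(X,\mathcal A(X))\in E]\le e^\kappa\Pr[(X,Y')\in E]+\beta.$$

Private algorithms have leakage about $\varepsilon^2n$ [RRST16]. We prove a converse on $\mathcal B_d$, which applies to any task.

**Theorem 1.7.** *Let $\varepsilon\in(0,1]$, $\beta,\delta\in(0,\frac12]$, and $\kappa\ge0$. For every algorithm $\mathcal A$ on $n$ records from $\{0,1\}^d$, there is an $(\varepsilon,\delta)$-DP algorithm $\mathcal A'$ on*
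$$N=\tilde O\Big(n+\frac{\sqrt{n(\kappa+1)}}{\varepsilon}\Big)$$
*records such that $d_{TV}(Q_{\mathcal A',P},Q_{\mathcal A,P})\le7\beta$ for every $P\in\mathcal B_d$ on which $\mathcal A$ has leakage $(\kappa,\beta)$.*

The privacy of $\mathcal A'$ holds on all datasets. Only its accuracy depends on $P$.

Now fix $\mathcal C\subseteq\mathcal B_d$. Let $S_\alpha$ be the least dataset size of an $\alpha$-accurate $(\varepsilon,\delta)$-DP sampler for $\mathcal C$. Let $I_\alpha$ be the infimum of $n+\sqrt{n(\kappa+1)}/\varepsilon$ over all $\alpha$-accurate samplers, *private or not*, that use $n$ records and have leakage $(\kappa,\alpha)$ on every $P\in\mathcal C$.

**Theorem 1.8.** *For every $\mathcal C\subseteq\mathcal B_d$ and $\alpha\in(0,\frac18]$, we have $S_{8\alpha}=\tilde O(I_\alpha)$. Conversely, if $S_\alpha\ge1/\varepsilon^2$ and $\delta\le\alpha/(4S_\alpha)$, then $S_\alpha=\Omega\big(I_\alpha/\sqrt{\log(1/\alpha)}\big)$.*

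**Implications.** The complexity of learning does not determine the complexity of private sampling, even within $\mathcal B_d$. The quadratic advantage found in [RSSS21] is retained by the Lipschitz class and lost by the $\sqrt d$-sparse class, and the other two classes lie strictly between. The dependence on $\varepsilon$ also changes from class to class.

Theorem 1.7 applies beyond sampling. An algorithm with output set $\mathcal Y$ has leakage $(\ln|\mathcal Y|,0)$. Hence every hypothesis test on $\mathcal B_d$ that uses $n$ records can be made private with $\tilde O(n+\sqrt n/\varepsilon)$ records, where subsample-and-aggregate [NRS07] uses $O(n/\varepsilon)$.

The bound on the biases cannot be dropped. An algorithm that returns its only record has leakage $(d\ln 2,0)$, so the theorem would give a sampler with $\tilde O(\sqrt d/\varepsilon)$ records. Unrestricted product distributions require $\Omega(d/\varepsilon)$ [RSSS21].

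**Open questions.** The algorithm of Theorem 1.7 is not computationally efficient, and we do not know whether polynomial-time samplers attain all the rates in Table 1. Theorem 1.8 leaves open the range $S_\alpha<1/\varepsilon^2$. It would also be useful to know which other models admit a version of Theorem 1.7.

### 1.2 An Overview of Our Proofs and Techniques

**From leakage to privacy.** An algorithm with small leakage may spend all of it on one record. On product data, we can prevent this by subsampling each column separately, which preserves the distribution of the algorithm's input. A hypercontractive inequality then shows that deleting a record changes the probability of a typical output by a factor of only $1\pm\tilde O(\sqrt{n\kappa}/N)$. We take lower and upper envelopes over deletions to obtain privacy on every dataset.

**Upper bounds.** Our samplers first find a partition of the coordinates into parts on which $p$ is nearly constant. They then resample within each part. The partition is computed nonprivately, and it adds almost no leakage because all good partitions lead to nearly the same output distribution. A sampler can afford about $(\varepsilon n)^2$ parts, but it has only $n$ records with which to decide where to put them. Balancing these constraints gives the exponents in Table 1.

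**Lower bounds.** We hide many small features in the bias vector, such as bumps or steps, at locations that $n$ records cannot determine. An accurate output must correlate with a test vector $h$ that marks the true locations. The sampler sees only the data, so its output must also correlate with the posterior mean $\mathbb E[h\mid X]$. When this vector is short, such a correlation is exponentially unlikely for an independent observation, so the leakage is large. For monotone biases, $h$ is a discrete derivative, and cancellation in its posterior mean produces the exponent $2/7$.

### 1.3 Related Work

The closest work is [RSSS21]. Later papers give samplers for Gaussian and unrestricted product distributions [GHKM23, IKM25] and study the generation of several observations [CN25, MYE26]. Afzali et al. [AAB+26] turn any learner into a private sampler, at a multiplicative cost of $\tilde O(1/\varepsilon)$. Gaucher et al. [GLS+26] prove a lower bound for a different sampling task, in which the output must correlate with a hidden subspace. We know of no earlier sampling bounds specific to the classes in Table 1.

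The implication from privacy to bounded information is due to [MMP+10, DFH+15, RRST16]. Lemma 3.1 is a variant of the result of Rogers et al. [RRST16], proved here in the form we need. In the other direction, algorithms whose output is nearly independent of the dataset can be made private with $\tilde O(n/\varepsilon)$ records on arbitrary distributions [GKM21, BGH+23]. This corresponds to constant leakage. Theorem 1.7 permits leakage $\varepsilon^2n\ge1$ at polylogarithmic overhead, by using the structure of $\mathcal B_d$. Narayanan [Nar22] improved on subsample-and-aggregate for specific high-dimensional testing problems.

Several ingredients come from earlier work. Resampling given a sufficient statistic is used in [AGH+22, MYE26]. Representing a distribution by the region under its density is standard in correlated sampling [Hol07]. Our envelopes draw on Lipschitz extensions and privacy via deletions [RS16, GKK+23, LRSS25], and on propose-test-release [DL09]. The lower bounds use a correlation statistic in the tradition of fingerprinting [BUV18]. The sparse case is analogous to the nonprivate bias–variance lower bound of Derumigny and Schmidt-Hieber [DS23].

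## 2 Definitions and Standard Tools

A dataset is a binary matrix whose rows are records. We write $\|F\|_a=(\mathbb E|F|^a)^{1/a}$ for a random variable $F$, and use the same notation for the $\ell_a$ norm of a vector. For variables $\xi_j$, let $\xi_J=\prod_{j\in J}\xi_j$. The following standard facts are proved in Appendix A.

**Lemma 2.1 (Hypercontractivity).** *Let $\xi_1,\dots,\xi_d$ be independent and centered, and let $a\ge2$.*

1. *If $|\xi_j|\le1$ for all $j$, then $\|\sum_Jc_J\xi_J\|_a^2\le\sum_Ja^{|J|}c_J^2$.*
2. *If each $\xi_j$ is a centered hypergeometric variable with $n$ draws, then $\|\sum_Jc_J\xi_J\|_a^2\le\sum_J(an)^{|J|}c_J^2$.*

**Lemma 2.2.** *Let $p,p'\in[\frac13,\frac23]^d$ and $\Delta=\|p-p'\|_2$. Then $\sum_yP_{p'}(y)^2/P_p(y)\le e^{4.5\Delta^2}$ and $d_{TV}(P_p,P_{p'})\le1.5\Delta$. If $\Delta\le\frac19$, then also $d_{TV}(P_p,P_{p'})\ge\Delta/41$.*

**Lemma 2.3.** *If $d_{TV}(Q,P)\le\alpha$, then $Q(\{y:Q(y)>2P(y)\})\le2\alpha$.*

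## 3 Properties of Samplers

Sections 3.1 and 3.2 relate privacy to leakage. Sections 3.3 and 3.4 derive the upper and lower bound tools that we apply to each class.

### 3.1 Private Samplers to Low-Leakage Samplers

**Lemma 3.1.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP. Let $X\sim P^n$, $Y=\mathcal A(X)$, and $Q=Q_{\mathcal A,P}$. For every event $E$,*
$$\Pr[(X,Y)\in E]\le2n\delta+\sqrt{e^{\varepsilon^2n}\,(P^n\otimes Q)(E)}.\tag{1}$$
*If $\mathcal A$ is an $\alpha$-accurate sampler on $P$, then also*
$$\Pr[(X,Y)\in E]\le2\alpha+2n\delta+\sqrt{2e^{\varepsilon^2n}\,(P^n\otimes P)(E)}.\tag{2}$$

*Proof.* Let $L_i(y)=\Pr[Y=y\mid X_1,\dots,X_i]$ and $r_i=L_i/L_{i-1}$, with $0/0=1$. We can generate $(X,Y)$ by drawing $Y\sim Q$ and then drawing each $X_i$ with density $r_i$ relative to $P$. Write $\mathbb E_i$ for expectation over $X_i\sim P$.

Let $c_i$ be $r_i$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, and let $\tilde r_i=c_i/\mathbb E_ic_i$. The distributions $L_i$ and $L_{i-1}$ are matching mixtures of output distributions on neighboring datasets. Therefore,
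$$\sum_yL_{i-1}|r_i-c_i|=\sum_y(L_i-e^\varepsilon L_{i-1})_++\sum_y(e^{-\varepsilon}L_{i-1}-L_i)_+\le2\delta.$$
Also, $\mathbb E_i|\tilde r_i-c_i|=|1-\mathbb E_ic_i|\le\mathbb E_i|r_i-c_i|$. So the distributions with densities $r_i$ and $\tilde r_i$ are at distance at most $\mathbb E_i|r_i-c_i|$, which is at most $2\delta$ on average over $(Y,X_1,\dots,X_{i-1})$. By a step-by-step coupling, replacing every $r_i$ with $\tilde r_i$ changes the joint distribution by at most $2n\delta$.

Since $(c_i-e^{-\varepsilon})(e^\varepsilon-c_i)\ge0$, we have
$$\mathbb E_ic_i^2\le2\cosh(\varepsilon)\,\mathbb E_ic_i-1\le\cosh^2(\varepsilon)(\mathbb E_ic_i)^2.$$
Thus $\mathbb E_i\tilde r_i^2\le e^{\varepsilon^2}$. The modified distribution has density $\prod_i\tilde r_i$ relative to $P^n\otimes Q$, with second moment at most $e^{\varepsilon^2n}$. Cauchy–Schwarz gives (1). For (2), apply (1) to $E\cap\{Q(y)\le2P(y)\}$ and use Lemma 2.3. ∎

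### 3.2 Low-Leakage Samplers to Private Samplers

In this section, we prove Theorems 1.7 and 1.8. Set
$$\varepsilon_0=\frac\varepsilon6,\quad t=\Big\lceil\frac1{\varepsilon_0}\ln\frac{330}{\beta\delta}\Big\rceil,\quad \lambda=\kappa+2+\ln\frac1\beta,\quad\gamma=e^{-\lambda},\quad\eta=\frac{128n}{N^2},\quad r=4t\ln\frac{4N}\beta.$$
Let $N$ be the least integer satisfying
$$N\ge\max\{4n,\ 40t,\ 450\ln(2d/\beta)\}\qquad\text{and}\qquad r\sqrt{\eta\lambda}\le\tfrac1{100}.\tag{3}$$
Then $N=\tilde O(n+\sqrt{n(\kappa+1)}/\varepsilon)$.

Let $\mathcal Y$ be the output set of $\mathcal A$. Give $\Omega=\mathcal Y\times[0,1]$ the product of counting measure and Lebesgue measure. For $\omega=(y,u)$ and a dataset $v$ of size $n$, define
$$f_\omega(v)=\mathbf 1\big[u<\Pr[\mathcal A(v)=y]\big].$$

Fix a dataset $x$ of size $N$ and a set of rows $z\subseteq[N]$ with $|z|\ge n$. Form a random $n\times d$ matrix $x\langle z\rangle$ by drawing, independently in each column, $n$ entries without replacement from the rows in $z$. Define
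$$q_z(\omega)=\mathbb E f_\omega(x\langle z\rangle),\qquad q=q_{[N]},\qquad\tilde q_z=q_z\mathbf 1[q_z\ge\gamma].$$
Each $q_z$ is a probability density on $\Omega$, is at most $1$, and depends only on the rows in $z$.

If $X\sim P^N$ for a product distribution $P$, then $X\langle[N]\rangle\sim P^n$. So drawing $(y,u)\sim q$ and returning $y$ produces exactly $Q_{\mathcal A,P}$. Algorithm 1 replaces $q$ with a private approximation. Minima and maxima of functions are pointwise.

> **Algorithm 1: the private algorithm $\mathcal A'$**
>
> **Input:** dataset $x\in\{0,1\}^{N\times d}$. **Output:** an element of $\mathcal Y$.
>
> 1. For $|z|\ge N-t$, set $g_z=\min\{e^{|z\setminus w|/t}\,\tilde q_w:\ w\subseteq z,\ |w|\ge N-2t\}$.
> 2. Set $H=\max\{e^{-\varepsilon_0(N-|z|)}g_z:\ |z|\ge N-t\}$.
> 3. For every $z$, set $G_z=\max\{\tilde q_w:\ w\subseteq z,\ |w|=N-2t\}$, with $\max\emptyset=0$. Call $z$ *tame* if $\int G_z\le2e^2$. Set $\rho=\min\{N-|z|:z\text{ is tame}\}$.
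> 4. Set $W=e^{-\varepsilon_0\rho}H$ if $\rho\le t$, and $W=0$ otherwise.
> 5. Let $\mu$ have density $W$ on $\Omega$ and an additional atom of mass $\beta$ at $\bot$. Draw from $\mu$, normalized. Return $y$ on drawing $(y,u)$, and return a fixed element of $\mathcal Y$ on drawing $\bot$.

**Lemma 3.2.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $x,x'$ differ in row $i$, and use primes for quantities computed from $x'$. Subsets of tame sets are tame, so $\rho'\le\rho+1$. We claim that, for all events $E$,
$$\mu(E)\le e^{\varepsilon/2}\mu'(E)+\beta\delta/3.\tag{4}$$

This is immediate if $\rho>t$. Otherwise, fix a tame $z_0$ with $|z_0|\ge N-t$. Every $z$ in Step 2 shares at least $N-2t$ rows with $z_0$, so $g_z\le e^2G_{z_0}$. Fix $\omega$, and let $z$ attain the maximum defining $H(\omega)$. There are two cases.

- If $\rho=t$ or $|z|=N-t$, then $W(\omega)\le e^{2-\varepsilon_0t}G_{z_0}(\omega)$.
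- Otherwise, $\rho'\le t$ and $z\setminus\{i\}$ is allowed in Step 2. We have $g_z\le e^{1/t}g_{z\setminus\{i\}}=e^{1/t}g'_{z\setminus\{i\}}$ and $1/t\le\varepsilon_0$. Hence $W(\omega)\le e^{3\varepsilon_0}W'(\omega)$.

Since $\int e^{2-\varepsilon_0t}G_{z_0}\le2e^{4-\varepsilon_0t}\le\beta\delta/3$, inequality (4) follows.

Let $m,m'\ge\beta$ be the total masses of $\mu,\mu'$. Applying (4) with the datasets exchanged gives $m'\le(e^{\varepsilon/2}+\delta/3)m$. Thus
$$\frac{\mu(E)}m\le e^{\varepsilon/2}\Big(e^{\varepsilon/2}+\frac\delta3\Big)\frac{\mu'(E)}{m'}+\frac\delta3\le e^\varepsilon\frac{\mu'(E)}{m'}+\delta.\qquad∎$$

#### 3.2.1 The Effect of Deleting Records

Let $X\sim P^N$ with $P\in\mathcal B_d$. Call $X$ *balanced* if all its column means lie in $[0.3,0.7]$. By Hoeffding's inequality and (3), this happens with probability at least $1-\beta$. After at most $2t\le N/20$ deletions from a balanced dataset, all column means lie in $[\frac14,\frac34]$.

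We fix $\omega$ and omit it from the notation. The next lemma is the main step of the analysis.

**Lemma 3.3.** *Let $|z|>N-2t$ and $i\in z$. Condition on the column means $\hat p_j$ over the rows in $z$, and suppose that they all lie in $[\frac14,\frac34]$. For all $a,b\ge2$ with $\eta ab\le1$,*
$$\|q_{z\setminus\{i\}}\|_a\le q_z^{1-1/b}\qquad\text{and}\qquad\|q_{z\setminus\{i\}}-q_z\|_a\le\sqrt{\eta ab}\;q_z^{1-1/b}.$$

*Proof.* Under the conditioning, the columns restricted to $z$ are independent and uniformly arranged. Let $V$ consist of $n$ fixed rows from $z\setminus\{i\}$, and let $F=f_\omega(V)$. Set $\xi_j=X_{ij}-\hat p_j$, and let $\zeta_j$ be the sum of column $j$ of $V$ minus $n\hat p_j$. Then
$$q_z=\mathbb EF,\qquad q_{z\setminus\{i\}}=\mathbb E[F\mid\xi],\qquad\mathbb E[\xi_j\mid V]=-\frac{\zeta_j}{|z|-n}.$$

Expand $q_{z\setminus\{i\}}=\sum_Jc_J\xi_J$, where $c_J=\mathbb E[F\xi_J]/\prod_{j\in J}\hat p_j(1-\hat p_j)$. Let $F_J=\mathbb E[F\zeta_J]$. The $\xi_j$ are independent given $V$, and $|z|-n\ge N/2$. Therefore,
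$$c_J^2\le\Big(\frac{16}{3(|z|-n)}\Big)^{2|J|}F_J^2\le\Big(\frac\eta n\Big)^{|J|}F_J^2.$$

Put $\Sigma=\sum_J(bn)^{-|J|}F_J^2$. By Hölder's inequality and Lemma 2.1(2),
$$\Sigma=\mathbb E\Big[F\sum_J(bn)^{-|J|}F_J\zeta_J\Big]\le\|F\|_{b/(b-1)}\sqrt\Sigma.$$
Since $F$ is an indicator, $\sqrt\Sigma\le q_z^{1-1/b}$. Lemma 2.1(1) now gives
$$\|q_{z\setminus\{i\}}\|_a^2\le\sum_J(\eta ab)^{|J|}(bn)^{-|J|}F_J^2\le\Sigma.$$
Omitting the constant term $c_\emptyset=q_z$ gives $\|q_{z\setminus\{i\}}-q_z\|_a^2\le\eta ab\,\Sigma$. ∎

We extend this to all small sets of deletions at once. Define
$$U=\max\{e^{-(N-|z|)/t}\,\tilde q_z:\ |z|\ge N-2t\}.$$

**Lemma 3.4.** *Condition on the column sums of $X$, and suppose that $X$ is balanced. Then:*

1. $\mathbb E(U-q)_+\le\beta q$.
2. *If $q\ge e^2\gamma$, then $g_{[N]}\ge q$ with probability at least $1-\beta$.*

*Proof.* Fix $T\subseteq[N]$ of size $k\in[1,2t]$. Delete its elements in increasing order, obtaining values $q=q_{(0)},q_{(1)},\dots,q_{(k)}$. Given the rows already deleted, the remaining columns are independent and uniformly arranged. So Lemma 3.3 applies to each step.

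*Item 1.* Take $a=r$ and $b=1/(\eta r)$. The first bound of Lemma 3.3 and Jensen's inequality give $\mathbb Eq_{(l)}^r\le(\mathbb Eq_{(l-1)}^r)^{1-\eta r}$. Since $q\le1$, it follows that $\mathbb Eq_{(k)}^r\le q^{r-\psi}$, where $\psi=k\eta r^2$. By (3), $\lambda\psi\le k$ and $r-1-\psi\ge r/2$. For $c=\max\{\gamma,e^{k/t}q\}$, we obtain
$$\mathbb E\big[q_{(k)}\mathbf 1[q_{(k)}\ge c]\big]\le c^{1-r}q^{r-\psi}\le q\,\gamma^{-\psi}e^{-(r-1-\psi)k/t}\le q\,e^{k-rk/(2t)}\le q\Big(\frac\beta{2N}\Big)^k.$$
The quantity $(U-q)_+$ is at most the sum of $q_{(k)}\mathbf 1[q_{(k)}\ge c]$ over all such $T$. There are at most $N^k$ sets of size $k$, and $\sum_{k\ge1}(\beta/2)^k\le\beta$.

*Item 2.* Define
$$D_l=\min\{2,\ (\ln(q_{(l-1)}/q_{(l)}))_+\}$$
if $q_{(l-1)}\ge\gamma$, and $D_l=0$ otherwise. In the first case, $D_l\le3|q_{(l)}-q_{(l-1)}|/q_{(l-1)}$ and $q_{(l-1)}^{-1/\lambda}\le e$.

Condition on the earlier deletions. The second bound of Lemma 3.3, with $b=\lambda$, gives $\|D_l\|_a\le3e\sqrt{\eta a\lambda}$ for $2\le a\le1/(\eta\lambda)$. For larger $a$, this holds because $D_l\le2$. Hence $\|D_l\|_a\le12a\sqrt{\eta\lambda}$ for every integer $a\ge1$. Using $a!\ge(a/e)^a$ and (3),
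$$\mathbb E[e^{rD_l}\mid\text{earlier deletions}]\le\sum_{a\ge0}(12er\sqrt{\eta\lambda})^a\le2.$$
By Markov's inequality, $\Pr[\sum_lD_l\ge k/t]\le(2e^{-r/t})^k\le(\beta/2N)^k$. So, with probability at least $1-\beta$, every $T$ satisfies $\sum_lD_l<k/t$.

Suppose that some $T$ has $q_{(k)}<e^{-k/t}q$, and take a minimal such $T$. Then $q_{(l)}\ge e^{-2}q\ge\gamma$ for all $l<k$. Since $k/t\le2$, this forces $\sum_lD_l\ge k/t$. Thus, with probability at least $1-\beta$, all $w$ with $|w|\ge N-2t$ satisfy $q_w\ge e^{-(N-|w|)/t}q\ge\gamma$. This implies $g_{[N]}\ge q$. ∎

#### 3.2.2 Proofs of the Main Theorems

*Proof of Theorem 1.7.* Privacy is Lemma 3.2. For accuracy, let $R$ witness the leakage bound, and let $\Omega^*=\{(y,u):u<e^\kappa R(y)\}$. This set has measure at most $e^\kappa$. By Definition 1.6,
$$\mathbb E\int_{\Omega\setminus\Omega^*}q=\mathbb E_{V\sim P^n}\sum_y\big(\Pr[\mathcal A(V)=y\mid V]-e^\kappa R(y)\big)_+\le\beta.$$
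Consequently,
$$\mathbb E\int q\,\mathbf 1[q<e^2\gamma]\le\beta+e^2\gamma e^\kappa=2\beta.$$
Since $g_{[N]}\le H\le U$, this bound and Lemma 3.4 give
$$\mathbb E\Big[\mathbf 1[X\text{ is balanced}]\int|H-q|\Big]\le4\beta.$$

Moreover, $G_{[N]}\le e^2U$, so $[N]$ is tame unless $\int(U-q)_+>1$. By Lemma 3.4(1) and Markov's inequality, $X$ is balanced and $\rho=0$ with probability at least $1-2\beta$.

On that event, $\mu$ is within $L_1$ distance $\beta+\int|H-q|$ of $q$. Normalizing at most doubles this distance, so the total variation distance is at most $\beta+\int|H-q|$. The overall error is at most $2\beta+\beta+4\beta$. ∎

*Proof of Theorem 1.8.* The first statement is Theorem 1.7 with $\beta=\alpha$. For the second, take a private sampler with $n=S_\alpha$. By (1) and the inequality $\sqrt x\le x/\alpha+\alpha/4$, it has leakage $(\varepsilon^2n+\ln(1/\alpha),\alpha)$. Hence $I_\alpha\le2n+\sqrt{n\ln(e/\alpha)}/\varepsilon$, which is $O(n\sqrt{\log(1/\alpha)})$ when $n\ge1/\varepsilon^2$. ∎

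### 3.3 Partitions to Private Samplers

For $I\subseteq[d]$, let $p(I)$ be the average of $p$ on $I$. For a partition $\Pi$ of $[d]$, let $\Pi p$ be the vector that equals $p(I)$ on each part $I$.

**Lemma 3.5.** *Let $\mathcal C\subseteq\mathcal B_d$ and $\beta=\alpha/50$. Suppose that a nonprivate algorithm, given $n_0\ge1$ records from any $P_p\in\mathcal C$, finds with probability at least $1-\beta$ a partition $\Pi$ with at most $K$ parts and $\|p-\Pi p\|_2\le\beta$. Then $\mathcal C$ has an $\alpha$-accurate $(\varepsilon,\delta)$-DP sampler for datasets of size $\tilde O(n_0+\sqrt{n_0+K}/\varepsilon)$.*

*Proof.* Let $n=\max\{n_0,\lceil3\ln(d/\beta)\rceil\}$. We first construct a nonprivate sampler on $3n$ records.

Use the first $n$ records to find $\Pi$. From the other $2n$, build a pool of $n|I|$ bits for each part $I$. To obtain each bit, choose $j\in I$ uniformly and read the next unused entry of column $j$. Fill the output coordinates in $I$ by sampling from the pool without replacement.

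By a Chernoff bound, some column runs out with probability at most $de^{-n/3}\le\beta$, in which case the output is arbitrary. At an additive cost of $\beta$ in all probabilities, we may assume that the columns are unlimited.

Condition on the first $n$ records, and suppose that $\Pi$ is as promised. The pools are independent, and pool $I$ consists of independent bits with bias $p(I)$. So the output has distribution $Q=P_{\Pi p}$, and $d_{TV}(Q,P_p)\le1.5\beta$ by Lemma 2.2.

To bound the leakage, fix a part $I$ of size $w$, with pool $V$. Let $\phi(b)=(b-p(I))/\sqrt{p(I)(1-p(I))}$. Relative to the marginal of $Q$ on $I$, the density of the output given $V$ is
$$\mathbb E_\iota\prod_{j\in I}\big(1+\phi(y_j)\phi(V_{\iota(j)})\big)=\sum_{J\subseteq I}\binom{nw}{|J|}^{-1}\sum_{\substack{J'\subseteq[nw]\\|J'|=|J|}}\ \prod_{j\in J}\phi(y_j)\prod_{j'\in J'}\phi(V_{j'}),$$
where $\iota:I\to[nw]$ is a uniform injection. By orthonormality, its second moment for independent $y$ and $V$ is
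$$\sum_{l=0}^w\binom wl\Big/\binom{nw}l\le\sum_{l\ge0}n^{-l}\le e^{2/n}.$$
Over all parts, the second moment is at most $e^{2K/n}$. By Jensen's inequality, the same bound holds for the density given the records.

Let $Y$ be the output and let $Y'\sim P_p$ be independent of the data. By Lemma 2.3 and Cauchy–Schwarz,
$$\Pr[(X,Y)\in E]\le3\beta+\sqrt{2e^{2K/n}\Pr[(X,Y')\in E]}\le4\beta+\beta^{-1}e^{2K/n}\Pr[(X,Y')\in E].$$
The reference distribution $P_p$ does not depend on $\Pi$, so we can average over the first $n$ records. After accounting for the two failure events, the sampler is $4\beta$-accurate and has leakage $(2K/n+\ln(1/\beta),6\beta)$. Theorem 1.7 gives a private sampler of the stated size with error at most $46\beta\le\alpha$. ∎

In applications, $\hat p(I)$ denotes the fraction of ones in the columns $I$ of the $n_0$ records. Set $\tau=\sqrt{\ln(2d^2/\beta)/(2n_0)}$. By Hoeffding's inequality, with probability at least $1-\beta$,
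$$|\hat p(I)-p(I)|\le\tau/\sqrt{|I|}\qquad\text{for all intervals }I\subseteq[d].\tag{5}$$
We assume (5) whenever we construct a partition. Constants in the upper bounds may depend on $\beta$.

### 3.4 Hard Families of Distributions

A *block family* divides some of the coordinates into $s$ blocks and divides each block into cells. The remaining coordinates have fixed biases. Each cell has a *low* and a *high* bias vector, with entries in $[\frac13,\frac23]$, at Euclidean distance $\Delta\le\frac19$ from each other.

Independent random binary vectors $Z_1,\dots,Z_s$ specify which cells of each block are high. Let $P_Z$ be the resulting product distribution, and let $X\sim P_Z^n$. Throughout this subsection, $\mathcal A$ is an $(\varepsilon,\frac1{100n})$-DP sampler that is $\frac14$-accurate on every $P_Z$.

**Lemma 3.6.** *For each block $b$, let $h_b$ be a vector indexed by its cells and determined by $Z_b$, with $\|h_b\|_1\le2$. Let $\bar h_b=\mathbb E[h_b\mid X]$. Suppose that, for all $b$,*
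$$\mathbb E\langle h_b-\bar h_b,Z_b\rangle\ge\tfrac14\qquad\text{and}\qquad\mathbb E\|\bar h_b\|_2^2\le v.$$
*Then $s\Delta^2\le C_0(1+\varepsilon^2nv)$, where $C_0$ is an absolute constant.*

*Proof.* We may assume that $v\le4$. Let $\theta=\Delta/41$. By Lemma 2.2, each cell has an event whose probability is larger by at least $\theta$ when the cell is high. Centering and scaling its indicator gives a function of the cell with mean $0$ when the cell is low and mean $\theta$ when it is high. The range of this function lies in a subinterval of $[-1,1]$ of length $1$.

Let $\sigma$ be the vector of these functions evaluated at $Y=\mathcal A(X)$. Concatenating the blocks, we have the identity
$$\underbrace{\theta\langle h-\bar h,Z\rangle}_{T_0}=\underbrace{\langle h,\theta Z-\sigma\rangle}_{T_1}+\underbrace{\langle h-\bar h,\sigma\rangle}_{T_2}+\underbrace{\langle\bar h,\sigma-\theta Z\rangle}_{T_3}.$$
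The prior and the likelihood both factor over blocks. So the $Z_b$ are independent given $X$, and $\bar h_b$ depends only on the columns of block $b$. We bound the four terms in turn.

- $T_0$ is a sum of $s$ independent terms bounded by $4$ in absolute value, and its mean is at least $\theta s/4$. By Chebyshev's inequality, $T_0\ge\theta s/4-20\sqrt s$ except with probability $\frac1{25}$.
- If $Y$ were drawn from $P_Z$, then $T_1$ would have mean $0$ and variance at most $s$. By accuracy, $T_1\le5\sqrt s$ except with probability $\frac1{25}+\frac14$.
- Given $X$, the output $Y$ is independent of $Z$. So, given $(X,Y)$, the term $T_2$ has mean $0$ and variance at most $4s$. Hence $T_2\le10\sqrt s$ except with probability $\frac1{25}$.
- Fix $Z$, and define $u>0$ by $2u^2=\varepsilon^2n+8$. If $Y\sim P_Z$ were independent of $X$, Hoeffding's inequality would give $\Pr[T_3>u\|\bar h\|_2]\le e^{-2u^2}$. By (2), the actual probability is at most $\frac12+\frac1{50}+\frac1{25}$. Also, by Markov's inequality, $\|\bar h\|_2\le5\sqrt{sv}$ except with probability $\frac1{25}$ over $(Z,X)$.

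The failure probabilities sum to $0.97$, so all the bounds hold together for some outcome. Thus
$$\theta s/4\le35\sqrt s+5\sqrt{sv(\varepsilon^2n+8)/2}.$$
Dividing by $\sqrt s$, squaring, and using $v\le4$ proves the lemma. ∎

**Lemma 3.7.** *Let $C=2C_0$, and suppose that $s\Delta^2\ge C$. Let $m\ge3$.*

1. ***Coins.*** *Each block is one cell, which is high with probability $\frac12$. If $81n\Delta^2\le1$, then $\varepsilon^2n^2=\Omega(s)$.*
2. ***Bumps.*** *Each block has $m$ cells, and only cell $J$ is high, for uniform $J\in[m]$. If $81n\Delta^2\le1$, then $\varepsilon^2n=\Omega(sm\Delta^2)$.*
3. ***Steps.*** *Each block has $m+1$ cells, and exactly the cells after $J$ are high, for uniform $J\in[m]$. If $81nm\Delta^2\le1$, then $\varepsilon^2n=\Omega(sm^2\Delta^2)$.*

*Proof.* When $s\Delta^2\ge C$, Lemma 3.6 gives $\varepsilon^2n\ge s\Delta^2/(Cv)$. It remains to choose the test vectors and bound $v$.

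Fix a block and omit its index. For coins, let $J\in\{1,2\}$ indicate low or high, and set $m=2$. Let $\mathbb P_j$ be the distribution of the block's columns given $J=j$, and let $\bar{\mathbb P}$ be the average of the $\mathbb P_j$. The posterior probability of $J=j$ is $\pi_j=\mathbb P_j/(m\bar{\mathbb P})$. By convexity of $1/x$,
$$\mathbb E\pi_j^2\le\frac1{m^2}\max_i\sum\frac{\mathbb P_j^2}{\mathbb P_i},\qquad\mathbb E(\pi_j-\pi_{j-1})^2\le\frac1{m^2}\max_i\sum\frac{(\mathbb P_j-\mathbb P_{j-1})^2}{\mathbb P_i},\tag{6}$$
where the sums range over the values of the block's columns.

Let $\chi=4.5n\Delta^2$. The first sum in (6) factors over cells. By Lemma 2.2, a cell on which $\mathbb P_i$ and $\mathbb P_j$ differ contributes at most $e^\chi$, and the other cells contribute $1$. If $\mathbb P_j$ and $\mathbb P_{j-1}$ differ in just one cell, the second sum factors in the same way, with that cell contributing at most $e^\chi-1$.

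*Coins.* Take $h=2Z-1$. Then $\bar h=\pi_2-\pi_1$, so $\mathbb E\bar h^2\le(e^\chi-1)/4\le3n\Delta^2$. Also, $\mathbb E[(h-\bar h)Z]=(1-\mathbb E\bar h^2)/2\ge\frac14$.

*Bumps.* Take $h=\mathbf e_J$, the $J$th basis vector. Then $\bar h=\pi$. Any two patterns differ in two cells, so
$$\mathbb E\pi_J=\mathbb E\|\pi\|_2^2\le e^{2\chi}/m\le2/m.\tag{7}$$
Thus we can take $v=2/m$, and $\mathbb E\langle h-\bar h,Z\rangle=1-\mathbb E\pi_J\ge\frac14$.

*Steps.* Take $h=\mathbf e_{J+1}-\mathbf e_J$. Here $m\chi\le\frac1{18}$. Since $\langle\mathbf e_{j+1}-\mathbf e_j,Z\rangle=\mathbf 1[j=J]$, we have
$$\mathbb E\langle h-\bar h,Z\rangle=1-\mathbb E\|\pi\|_2^2\ge1-e^{m\chi}/m\ge\tfrac14.$$
Entry $j$ of $\bar h$ is $\pi_{j-1}-\pi_j$, where $\pi_0=\pi_{m+1}=0$. Consecutive patterns differ in one cell. Applying the first bound in (6) to the two end entries and the second to the others gives
$$\mathbb E\|\bar h\|_2^2\le\frac{e^{m\chi}}{m^2}\big(2+(m-1)(e^\chi-1)\big)\le\frac3{m^2}.\qquad∎$$

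The next three sections prove Theorems 1.3–1.5. In the lower bounds, we assume that $d$ exceeds a suitable constant, since the claims are otherwise trivial. Blocks and cells are consecutive intervals, and unused coordinates have bias $\frac12$ unless stated otherwise.

## 4 Products with Sparse Biases

### 4.1 Upper Bound

Put each $j$ with $|\hat p(\{j\})-\frac12|>\tau$ in its own part, and put all other coordinates in one part. By (5), there are at most $k+1$ parts. In the last part, at most $k$ biases differ from $\frac12$, each by at most $2\tau$. Hence $\|p-\Pi p\|_2^2\le4k\tau^2$, which is at most $\beta^2$ for some $n_0=\tilde O(k)$.

Lemma 3.5 gives a sampler of size $\tilde O(k+\sqrt k/\varepsilon)$. The partition into singletons, with $n_0=1$, gives $\tilde O(\sqrt d/\varepsilon)$.

### 4.2 Lower Bounds

Use bumps with $s=\min\{k,\lfloor d/3\rfloor\}$ and $m=\lfloor d/s\rfloor$. Each cell is one coordinate, with bias $\frac12$ or $\frac12+\Delta$, where $\Delta=1/(9\sqrt n)$.

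If $s\Delta^2<C$, then $n=\Omega(k)$. Otherwise, Lemma 3.7 gives $\varepsilon^2n=\Omega(d/n)$. Thus $n=\Omega(\min\{k,\sqrt d/\varepsilon\})$.

*Proof of Theorem 1.5.* Use the same family with $s=1$ and $m=d\ge10$. We may assume that $\alpha\le\Delta/20$, since otherwise $n=\Omega(1/\alpha^2)$. Let $Y$ be the output, let $\sigma_j=Y_j-\frac12$, and let $T=\langle\pi,\sigma-\Delta\mathbf e_J\rangle$, so that $T\le1$.

Since $J$ and $Y$ are independent given $X$, accuracy gives $\mathbb E\langle\pi,\sigma\rangle=\mathbb E\sigma_J\ge\Delta-\alpha$. Inequality (7) uses only $81n\Delta^2\le1$, so
$$\mathbb ET\ge\Delta-\alpha-2\Delta/d\ge3\Delta/4.$$

Define $u>0$ by $2u^2=\varepsilon^2n+\ln(800/\Delta^2)$. Hoeffding's inequality and (2), applied for each value of $J$, give
$$\Pr[T>u\|\pi\|_2]\le2\alpha+2n\delta+\Delta/20\le\Delta/4.$$
By (7), $\mathbb ET\le u\sqrt{2/d}+\Delta/4$. Comparing the two bounds yields $d=O(\varepsilon^2n^2+n\log(2n))$. Hence $n=\Omega(\min\{\sqrt d/\varepsilon,\ d/\log d\})$, which is $\Omega(\sqrt d/\varepsilon)$ because $\varepsilon\ge d^{-1/4}$. ∎

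## 5 Products with Monotone Biases

### 5.1 Upper Bound

We estimate how much $p$ rises on each of a set of coarse intervals, and then subdivide each interval in proportion to its estimate.

Let $\ell=\lceil(d\tau)^{2/3}\rceil$. If $\ell\ge d$, use the partition into singletons. Otherwise, split $[d]$ into intervals $B_1,\dots,B_s$ with lengths in $[\ell,2\ell)$. Set $\hat p(B_0)=\frac13$, $\hat p(B_{s+1})=\frac23$, and
$$u_b=\hat p(B_{b+1})-\hat p(B_{b-1})+2\tau/\sqrt\ell.$$
By monotonicity and (5), $p$ rises by at most $u_b$ within $B_b$. By telescoping, $\sum_bu_b\le2+2d\tau/\ell^{3/2}\le4$.

Cut $B_b$ into at most $k_b=1+\lfloor16\ell u_b/\beta^2\rfloor$ intervals of length at most $\lceil2\ell/k_b\rceil$. Each is a singleton or has length at most $4\ell/k_b$, and their rises sum to at most $u_b$. Therefore,
$$\|p-\Pi p\|_2^2\le\sum_b\frac{4\ell u_b^2}{k_b}\le\sum_b\frac{\beta^2u_b}4\le\beta^2.$$
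The number of parts is $K=O(d/\ell+\ell)=\tilde O\big((dn_0)^{1/3}+(d^2/n_0)^{1/3}\big)$.

Choose $n_0=\lceil d^{2/7}/\varepsilon^{6/7}\rceil$. Since $\varepsilon\ge d^{-1/4}$, we have $n_0=O(\sqrt d)$, and so $n_0+K=\tilde O((d^2/n_0)^{1/3})$. As $(d^2/n_0)^{1/6}/\varepsilon\le n_0$, Lemma 3.5 gives a sampler of size $\tilde O(n_0)$.

### 5.2 Lower Bound

Fix an integer constant $C_1\ge9C$. Use steps with $s=9C_1nm$ blocks and cells of width $w=C_1s$. In block $b$, the low bias is $\frac13+\frac{b-1}{3s}$ and the high bias is $\frac13+\frac b{3s}$. Unused coordinates come last and have bias $\frac23$. Every resulting bias vector is monotone, and
$$\Delta^2=\frac w{9s^2}=\frac{C_1}{9s},\qquad s\Delta^2\ge C,\qquad81nm\Delta^2=1.$$

The family uses $s(m+1)w=\Theta(n^2m^3)$ coordinates. If this exceeds $d$ for $m=3$, then $n=\Omega(\sqrt d)$, which suffices because $\varepsilon\ge d^{-1/4}$. Otherwise, take the largest $m$ that fits, so that $m=\Omega((d/n^2)^{1/3})$. Lemma 3.7 gives
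$$\varepsilon^2n=\Omega\big((d/n^2)^{2/3}\big),\qquad\text{that is,}\qquad n=\Omega(d^{2/7}/\varepsilon^{6/7}).$$

## 6 Products with Biases of Bounded Variation

### 6.1 Upper Bound

Choose any $p'$ in the class that satisfies (5) in place of $p$. Then $f=p-p'$ has variation at most $2$, and $|\sum_{j\in I}f_j|\le2\tau\sqrt{|I|}$ for every interval $I$.

Let $w=\max\{1,\lfloor\beta^4/(1024\tau^2)\rfloor\}$. Greedily split $[d]$ into intervals of length at most $w$ on which $p'$ has variation at most $\beta/(2\sqrt d)$. This gives $\|p'-\Pi p'\|_2\le\beta/2$ with
$$K\le d/w+2\sqrt d/\beta+1=\tilde O(d/n_0+\sqrt d)$$
parts.

On a part $I$, the partial sums of $f_j-f(I)$ are at most $4\tau\sqrt w$ in absolute value, and the full sum is zero. Summation by parts yields
$$\|f-\Pi f\|_2^2=\sum_{I}\sum_{j\in I}(f_j-f(I))f_j\le4\tau\sqrt w\sum_j|f_{j+1}-f_j|\le8\tau\sqrt w.\tag{8}$$
If $w>1$, this is at most $\beta^2/4$. If $w=1$, then $f=\Pi f$. In both cases, $\|p-\Pi p\|_2\le\beta$.

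Choose $n_0=\lceil d^{1/3}/\varepsilon^{2/3}\rceil=O(\sqrt d)$. Then $n_0+K=\tilde O(d/n_0)$ and $\sqrt{d/n_0}/\varepsilon\le n_0$. Lemma 3.5 gives a sampler of size $\tilde O(n_0)$.

### 6.2 Lower Bound

Use bumps with $s=C_1n$ blocks, for an integer constant $C_1\ge\max\{3,216C\}$. Cells have width $w=\lfloor s^2/(3n)\rfloor$ and constant bias $\frac12$ or $\frac12+\frac1{6s}$. Every resulting bias vector has variation at most $\frac13$, and
$$\frac1{216n}\le\Delta^2=\frac w{36s^2}\le\frac1{108n}.$$
In particular, $s\Delta^2\ge C$ and $81n\Delta^2\le1$.

Let $m=\lfloor d/(sw)\rfloor$, and note that $sw=O(n^2)$. If $m<3$, then $n=\Omega(\sqrt d)$, which suffices. Otherwise, Lemma 3.7 gives $\varepsilon^2n=\Omega(d/n^2)$, so $n=\Omega(d^{1/3}/\varepsilon^{2/3})$.

### 6.3 The Lipschitz Subclass

For the upper bound, use fixed intervals of length at most $1+\lfloor\beta\sqrt d\rfloor$. On each, $p$ varies by at most $\beta/\sqrt d$. Lemma 3.5 with $n_0=1$ and $K=O(\sqrt d)$ gives size $\tilde O(d^{1/4}/\varepsilon)$.

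For the lower bound, use coins with $s=\lfloor d/w\rfloor$ cells of width $w=\lceil C_1\sqrt d\rceil$. At position $j\in[w]$ of a cell, the low bias is $\frac12$ and the high bias is $\frac12+\min\{j,w-j\}/d$. All resulting vectors are Lipschitz. Since $\Delta^2=\Theta(w^3/d^2)$, we have $s\Delta^2\ge C$ for a sufficiently large constant $C_1$.

If $81n\Delta^2>1$, then $n=\Omega(\sqrt d)$, which suffices. Otherwise, Lemma 3.7 gives $\varepsilon^2n^2=\Omega(\sqrt d)$. This completes the proofs of Theorems 1.3 and 1.4. ∎

## Appendix

### A Inequalities Used in Technical Sections

*Proof of Lemma 2.1.* For independent uniform signs $\xi_j$, Bonami's inequality [Bon70] states that $\|\sum_Jc_J\xi_J\|_a^2\le\sum_J(a-1)^{|J|}c_J^2$.

The function $|\sum_Jc_J\xi_J|^a$ is convex in each variable. Its expectation therefore cannot decrease when a centered variable in $[-1,1]$ is replaced with a uniform sign. This proves Item 1.

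By [Hoe63, Theorem 4], replacing a sum of draws without replacement by the corresponding sum with replacement cannot decrease the expectation of a convex function. So, in Item 2, we may replace each $\xi_j$ with a sum of $n$ independent centered bits, and then with a sum of $n$ independent signs. Each $\xi_J$ becomes a sum of $n^{|J|}$ distinct monomials of degree $|J|$, and Bonami's inequality applies. ∎

*Proof of Lemma 2.2.* For $y\sim P_p$, write
$$F=\frac{P_{p'}(y)}{P_p(y)}-1=\prod_j\big(1+c_j(y_j-p_j)\big)-1,\qquad c_j=\frac{p'_j-p_j}{p_j(1-p_j)}.$$
Since $\frac29\le p_j(1-p_j)\le\frac14$, we have $1+4\Delta^2\le1+\|F\|_2^2\le e^{4.5\Delta^2}$. This proves the first claim. It also bounds the KL divergence by $4.5\Delta^2$, so Pinsker's inequality gives the second.

If $\Delta\le\frac19$, Lemma 2.1 gives $\|F\|_4^2\le\prod_j(1+4c_j^2)-1\le e^{81\Delta^2}-1\le162\Delta^2$. By Hölder's inequality,
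$$d_{TV}(P_p,P_{p'})=\tfrac12\|F\|_1\ge\frac{\|F\|_2^3}{2\|F\|_4^2}\ge\frac\Delta{41}.\qquad∎$$

*Proof of Lemma 2.3.* The set $B=\{y:Q(y)>2P(y)\}$ satisfies $Q(B)/2\le Q(B)-P(B)\le\alpha$. ∎

### B The Learning Bounds in Table 1

These bounds are used only for comparison. Take $p'$ and $f$ from Section 6.1, and partition $[d]$ into $\lceil d/w\rceil$ intervals of length at most $w=\lceil\sqrt d\rceil$. By the calculation in (8),
$$\|p-p'\|_2^2=\|f-\Pi f\|_2^2+\|\Pi f\|_2^2\le8\tau\sqrt w+4\tau^2\lceil d/w\rceil.$$
Thus $\tilde O(\sqrt d)$ records suffice to learn the bounded-variation class, which contains the Lipschitz and monotone classes. For the $k$-sparse class, thresholding as in Section 4.1 learns with $\tilde O(k)$ records.

Conversely, each class in Table 1 contains a coin family with $\Theta(\sqrt d)$ cells and $\Delta^2=\Theta(1/\sqrt d)$. For the Lipschitz and bounded-variation classes, use the family of Section 6.3. For the monotone class, let cell $b$ take level $b-1$ or level $b$ of an evenly spaced staircase. For the $\sqrt d$-sparse class, use single coordinates as cells. Assouad's lemma and Lemma 2.2 then give $\Omega(\sqrt d)$.
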